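\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
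\newcommand{\dirac}[1]{\delta_{\{#1\}}}

\title{When Wasserstein Robustness Regularizes Stochastic Optimal Control:\\ An Exact Criterion for Smooth Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein ambiguity on the driving noise of a control system is known to produce Lipschitz value functions when a change of the noise can cancel a change of the state in one step. We determine when this effect occurs without such a matching condition. The setting is discounted control on Euclidean state and noise spaces of any dimensions, with bounded rewards, dynamics whose derivatives are bounded and uniformly continuous, and an adversary who sees the current action. We study Lipschitz and H\"older estimates that are uniform over rewards. For every positive radius and every finite Wasserstein order, the best constant in such an estimate equals the worst-case cost of stabilizing the linearized dynamics through the noise. The estimate therefore holds if and only if this cost is finite. It holds at some positive radius exactly when the cost under the nominal noise law is finite, and it then holds at all small positive radii. If the nominal law has a density, the estimate at a positive radius implies the estimate at radius zero, and an example shows that robustness can turn a smooth value function into a non-Lipschitz one. In contrast, for policy evaluation in deterministic systems on a torus with nondegenerate periodic orbits, a typical scalar noise channel regularizes at small radii in every dimension.
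\end{abstract}

\section{Introduction}

Robust dynamic programming evaluates a policy against the worst member of a family of transition laws \citep{iyengar,nilim,wiesemann}. On a continuous state space the robust value function has to be approximated, and its modulus of continuity governs the error caused by a grid or by an estimated model. Lipschitz values are, for instance, a hypothesis of the learning guarantees in \citet{wang2025}. They cannot be taken for granted, since expanding dynamics can turn a Lipschitz reward into a value that is only H\"older continuous.

\citet{wb} discovered that Wasserstein ambiguity can repair this defect. For dynamics $X_{t+1}=f(X_t,A_t,W_{t+1})$ with an ambiguous noise law, they prove a Lipschitz estimate at every positive radius under a matching condition. The condition asks that a displacement of the state be cancelled in one step by a comparable displacement of the noise, either exactly or up to a contracting remainder. When $\partial_xf$ is invertible, exact matching needs at least as many noise coordinates as state coordinates. Systems with delays or inertia usually have fewer, so it remains to identify the systems that robustness regularizes. One might expect that it suffices for the noise to reach every direction after several steps, or at least that robustness does no harm. Both expectations are wrong.

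\begin{example}\label{ex:destroy}
Take a single action, states in $\R^2$, a discount factor $\gamma\in(0,1)$, and scalar noise that is nominally uniform on $[-2,-1]\cup[1,2]$. Let $\chi,\varphi$ be smooth odd functions with compactly supported derivatives, such that $\chi(w)=1$ for $w\ge\frac12$ and $\varphi(z)=z$ for $|z|\le2$. Fix a Wasserstein radius $\delta\in(0,\frac18]$ and integers $n>4/\gamma$ and $k\ge1/(2\delta)$. Set
\[
f(x,w)=\bigl(w,\ n(x_2+\chi(w)\varphi(x_1))\bigr),\qquad r(x)=\sin^2(\pi kx_2).
\]
For $t\ge2$ we have $X_{t,2}=n(X_{t-1,2}\pm W_{t-1})$ under the nominal law, and $X_{t-1,2}$ depends on $W_{t-1}$ only through its sign. Hence $X_t$ has a density and $\E r(X_t)=\frac12$. The non-robust value is the $C^\infty$ function
\[
V_0(x)=r(x)+\frac\gamma2\sum_\pm\sin^2\bigl(\pi kn(x_2\pm\varphi(x_1))\bigr)+\frac{\gamma^2}{2(1-\gamma)}.
\]

Now consider the robust value $V_\delta$, defined in \eqref{eq:bellman}. The adversary can afford to round the noise to the lattice $\mathbb Z/k$, so $V_\delta(0,0)=0$. Let $\langle z\rangle$ be the distance from $z$ to this lattice. Put $z_0=1/(4nk)$, $\mu_0=\sin^2(\pi kz_0)$, and $\mu(z)=\inf\{V_\delta(x):\langle x_2\rangle\ge z\}$. Then $\mu(z_0)\ge\mu_0>0$. Suppose that $z\le\langle x_2\rangle\le z_0$. The two numbers $n(x_2\pm\varphi(x_1))$ sum to $2nx_2$, so one of them is at distance at least $nz$ from the lattice. Each of them is reached with probability at least $\frac12-2\delta\ge\frac14$ under every law in the ball. Thus $\mu(z)\ge\min\{\mu_0,\frac\gamma4\mu(nz)\}$ for $z\le z_0$, and induction gives
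\[
V_\delta(0,z_0n^{-i})\ge(\gamma/4)^i\mu_0\qquad(i\ge0).
\]
Since $\gamma n>4$, the robust value is not Lipschitz. Its H\"older exponent is at most $\log(4/\gamma)/\log n$.
\end{example}

In this example the nominal smoothness comes from averaging over $W_t$. The adversary can remove the averaging by rounding. It cannot put a correction of $W_t$ in its place, because the sign with which $W_t$ acts on the second coordinate is revealed only one step later. This suggests that the relevant property is the ability to stabilize small displacements without seeing the future.

Our main contribution is to prove that this is the exact criterion. We assume that $f$ has bounded and uniformly continuous derivatives on Euclidean spaces, that rewards are bounded, and that the adversary observes the current action. We call a radius \emph{regularizing} if the value function obeys an estimate of the form
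\begin{equation}\label{eq:estimate}
[V_\delta^r]\le C\,[r]+C'\norm r\qquad\text{for all rewards }r.
\end{equation}
Here $[\cdot]$ is the Lipschitz seminorm, or more generally a H\"older seminorm, and $\norm\cdot$ is the supremum norm. This is the form that the bounds of \citet{wb} take for bounded rewards. We compare \eqref{eq:estimate} with a reward-free problem in which the linearization of $f$ is to be stabilized through the noise.
\begin{itemize}[leftmargin=*]
\item At every positive radius, the infimum of the admissible constants $C$ equals the worst-case stabilization cost $K_\delta$ (Theorem~\ref{thm:main}). No relation between the state and noise dimensions is needed.
\item Some positive radius is regularizing if and only if the cost $K_0$ under the nominal law is finite. In that case all small positive radii are regularizing (Theorem~\ref{thm:nominal}). This test does not involve the Wasserstein order.
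\item If the nominal law has a density and some positive radius is regularizing, then so is radius zero (Theorem~\ref{thm:density}). In the sense of \eqref{eq:estimate}, robustness can create regularity only when the nominal law has a singular part, as deterministic and empirical laws do.
\end{itemize}
Section~\ref{sec:dynamics} evaluates the criterion. For linear systems it is an eigenvalue test. For deterministic single-action systems on a torus with nondegenerate periodic orbits, one typical scalar noise channel suffices at small radii. We also give a system whose regularizing radii form an explicit bounded open interval.

\subsection{Literature Review}

\paragraph{Wasserstein robust control.}
The noise-robust model is studied by \citet{yang} and \citet{wang2025}, and its one-step problem is governed by the duality of \citet{bm} and \citet{gk}. The closest work is \citet{wb}. We take from it the idea of paying for a noise correction by a change of radius. Its sufficient conditions cover Polish spaces, unbounded rewards, and action-unaware adversaries, which we do not treat; it does not address necessity. Extreme points of Wasserstein balls about finitely supported laws are described by \citet{owhadi}.

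\paragraph{Regularity of value functions.}
\citet{hinderer} obtains Lipschitz values when discounting outweighs expansion. \citet{harder} give H\"older bounds beyond this regime and show that nondegenerate Gaussian noise smooths the value of a fixed policy. \citet{gim} obtain sharp stability bounds for continuous-time Wasserstein robust control in terms of the Lipschitz constant of the drift.

\paragraph{Smoothing and control of linearizations.}
For Markov semigroups, \citet{hm} derive gradient estimates by using the noise to control the linearized flow; see also \citet{kns}, and \citet{liu} for the link with observability. Our sufficiency proof adapts this idea to a game. The controls of \citet{hm} may anticipate the noise, while ours may not. Obstructions to non-anticipating stabilization with random coefficients go back to \citet{athans}. Lemma~\ref{lem:decay} is a version of the argument of \citet{datko}. Recovering a linearized problem from a Lipschitz property by rescaling has a precedent in shadowing theory \citep{pilyugin}, and Proposition~\ref{prop:scalar} uses the dimension count of \citet{takens} and \citet{sauer}. The main new ingredient here is a construction of rewards that force a Wasserstein adversary to play a prescribed strategy.

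\section{Wasserstein Robust Control with Degenerate Noise}

Let $\X=\R^d$ and $\W=\R^m$, with Euclidean norms $|\cdot|$, and let the action space $\A$ be any nonempty set. Fix a discount factor $\gamma\in(0,1)$, an order $p\in[1,\infty)$, a nominal law $\psi_0$ on $\W$ with finite $p$-th moment, and an exponent $\alpha\in(0,1]$. The Lipschitz case is $\alpha=1$. The following assumption on $f:\X\times\A\times\W\to\X$ is in force throughout.

\begin{assumption}\label{as:f}
The derivatives $F=\partial_xf$ and $G=\partial_wf$ exist and have operator norms at most some $L\ge1$. They are uniformly continuous in $(x,w)$, uniformly in $a$.
\end{assumption}

Consequently there is a nondecreasing $\omega$ with $\omega(0+)=0$ such that the increment $\zeta=f(x+\xi,a,w+u)-f(x,a,w)$ satisfies
\begin{equation}\label{eq:taylor}
|\zeta|\le L(|\xi|+|u|),\qquad|\zeta-F\xi-Gu|\le(|\xi|+|u|)\,\omega(|\xi|+|u|).
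\end{equation}
Here and below, $F$ and $G$ are evaluated at the base point $(x,a,w)$.

For $v:\X\to\R$, let $[v]=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^\alpha$. For a reward $r:\X\times\A\times\W\to\R_+$, let $[r]$ be the least constant such that
\[
|r(x,a,w)-r(y,a,w')|\le[r]\,(|x-y|^\alpha+|w-w'|^\alpha)\qquad\text{for all }x,y,a,w,w'.
\]
Let $\cR$ be the class of bounded rewards with $[r]<\infty$. No regularity in $a$ is imposed.

\paragraph{Robust value function.}
For $\delta\ge0$, put $\cU_\delta=\{\psi:\Wass_p(\psi,\psi_0)\le\delta\}$ and $I_\delta(h)=\inf_{\psi\in\cU_\delta}\int h\,d\psi$. The current-action-aware Bellman equation is
\begin{equation}\label{eq:bellman}
V(x)=\sup_{a\in\A}I_\delta(h_{x,a}),\qquad h_{x,a}(w):=r(x,a,w)+\gamma V(f(x,a,w)).
\end{equation}
For $r\in\cR$, the right-hand side is a $\gamma$-contraction on the bounded uniformly continuous functions. We write $V_\delta^r$ for its fixed point. Both $V_\delta^r$ and $h_{x,a}$ take values in $[0,H]$, where $H:=\norm r/(1-\gamma)$.

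\paragraph{Regularizing radii.}
The radius $\delta\ge0$ is \emph{regularizing} if \eqref{eq:estimate} holds on $\cR$ for some finite $C,C'\ge0$. Let $C_\delta$ be the infimum of the constants $C$ for which such a $C'$ exists, with $\inf\emptyset=\infty$.

\subsection{Radius Sensitivity and Extreme Points}

The ball $\cU_\delta$ is convex and weakly compact. For $\delta>0$, let $\cE_\delta$ be the set of its \emph{finitely supported extreme points}. For a finite $\Lambda\subset\W$, let $\cU_\delta(\Lambda)$ consist of the laws in $\cU_\delta$ supported on $\Lambda$. This is a compact convex subset of a simplex and a face of $\cU_\delta$, so its extreme points lie in $\cE_\delta$.

Part (i) of the next lemma is a variant of \citet[Lemma~1]{wb}.

\begin{lemma}\label{lem:ball}
Let $\delta>0$ and let $h:\W\to[0,H]$ be continuous.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\psi\in\cU_\delta$ and $u:\W\to\R^m$ is Borel with $|u|\le\rho$, then $I_\delta(h)\le\int h(w+u(w))\,\psi(dw)+H(p\rho/\delta)^\alpha$.
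\item $I_\delta(h)=\inf_{\psi\in\cE_\delta}\int h\,d\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The image $\psi'$ of $\psi$ under $w\mapsto w+u(w)$ lies in $\cU_{\delta+\rho}$. By convexity of $\Wass_p^p$, the mixture $\theta\psi'+(1-\theta)\psi_0$ with $\theta=(1+\rho/\delta)^{-p}$ lies in $\cU_\delta$. Since $1-\theta\le\min\{1,p\rho/\delta\}\le(p\rho/\delta)^\alpha$, this proves (i).

Mixing any $\psi\in\cU_\delta$ with a little of $\psi_0$ makes its distance to $\psi_0$ less than $\delta$. Finitely supported laws are $\Wass_p$-dense, so they are weakly dense in $\cU_\delta$. On each nonempty $\cU_\delta(\Lambda)$, the integral of $h$ is minimized at an extreme point. This proves (ii).
\end{proof}

Conversely, the adversary can be induced to choose any given law in $\cE_\delta$. The next lemma does this through a payment $g$ on the atoms and a penalty away from them. We write $B(w,\varrho)$ for closed balls.

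\begin{lemma}\label{lem:pin}
Let $\delta>0$, let $\psi\in\cE_\delta$ have support $\Lambda$, and let $b,\eta>0$. There are $g:\Lambda\to\R$ with $\int g\,d\psi=0$, a number $R_0$, and $\varrho>0$ such that the balls $B(w,\varrho)$, $w\in\Lambda$, are disjoint and the following holds. If $\Psi:\Lambda\to[0,b]$, and if $h$ is a bounded Borel function with $h\ge g(w)+\Psi(w)$ on each $B(w,\varrho)$ and $h\ge R_0$ elsewhere, then
\[
I_\delta(h)\ge\int\Psi\,d\psi-\eta .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the set of $q\in\R_+^\Lambda$ such that, for some $\nu\in\cU_\delta$, $q(w)\le\nu(\{w\})$ for all $w\in\Lambda$. It is convex, and it is compact by weak compactness of $\cU_\delta$ and the Portmanteau theorem. The vector $\psi$ is an extreme point of $Q$. Indeed, if it is the midpoint of two elements of $Q$, then both have total mass one and hence are laws in $\cU_\delta$.

The convex hull of $\{(q,b|q-\psi|_1):q\in Q\}$ is compact. By extremality, its only point with first component $\psi$ is $(\psi,0)$. Strictly separating it from $(\psi,\eta/2)$ gives an affine function $\ell$ on $\R^\Lambda$ with
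\[
\ell(\psi)=0,\qquad\ell(q)\ge b|q-\psi|_1-\eta/2\quad(q\in Q).
\]
Write $\ell(q)=\sum_wg(w)q(w)+R_0\bigl(1-\sum_wq(w)\bigr)$. Then $\int g\,d\psi=0$.

We claim that, for all small $\varrho$ and all $\nu\in\cU_\delta$, the vector $q=(\nu(B(w,\varrho)))_{w\in\Lambda}$ satisfies
\begin{equation}\label{eq:pin}
\ell(q)\ge b|q-\psi|_1-\eta .
\end{equation}
Otherwise there are $\varrho_n\downarrow0$ and $\nu_n\in\cU_\delta$ whose vectors $q_n$ violate \eqref{eq:pin}. Along a subsequence, $\nu_n$ converges weakly to some $\nu\in\cU_\delta$ and $q_n\to q$. The Portmanteau theorem gives $q(w)\le\nu(B(w,\varrho))$ for every $\varrho>0$, so $q\in Q$. But $\ell(q)\le b|q-\psi|_1-\eta$, a contradiction.

For such a $\varrho$, small enough that the balls are disjoint, \eqref{eq:pin} yields
\[
\int h\,d\nu\ge\ell(q)+\sum_w\Psi(w)q(w)\ge\ell(q)+\int\Psi\,d\psi-b|q-\psi|_1\ge\int\Psi\,d\psi-\eta.\qedhere
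\]
\end{proof}

\subsection{The Linearized Stabilization Problem}\label{sec:linearized}

A \emph{rule} $\sigma$ assigns a law $\sigma(x,a)$ on $\W$ to each state and action. We use only rules whose values are finitely supported, and the constant rule $\sigma\equiv\psi_0$. Given a rule, consider the system
\[
x_{t+1}=f(x_t,a_t,w_t),\qquad\xi_{t+1}=F(x_t,a_t,w_t)\xi_t+G(x_t,a_t,w_t)u_t,\qquad w_t\sim\sigma(x_t,a_t).
\]
At each step the action $a_t$ is chosen first and $w_t$ is then drawn. A stabilizer, who knows $\sigma$ and has seen $a_t$ and $w_t$, then chooses $u_t\in\R^m$. The stabilizer minimizes the expectation of $\sum_t\gamma^t(|\xi_t|^\alpha+|u_t|^\alpha)$, and the actions are chosen to maximize it.

We define this problem by dynamic programming. Let $\cH$ consist of the functions $h:\X\times\R^d\to\R_+$ such that $h(x,z\xi)=z^\alpha h(x,\xi)$ for $z\ge0$ and $|h(x,\xi)-h(x,\xi')|\le j|\xi-\xi'|^\alpha$ for some $j$. We call $j$ a \emph{bound} of $h$. Set
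\begin{align*}
\cM h(x,\xi,a,w)&=\min_{u\in\R^m}\bigl\{|u|^\alpha+\gamma h(f(x,a,w),F\xi+Gu)\bigr\},\\
\cL_\sigma h(x,\xi)&=|\xi|^\alpha+\sup_{a\in\A}\int\cM h(x,\xi,a,\cdot)\,d\sigma(x,a).
\end{align*}
The operator $\cL_\sigma$ is monotone. If $h$ has bound $j$, then $|\xi|^\alpha+\cM h$ and $\cL_\sigma h$ have bound $1+\gamma L^\alpha j$. Comparison with $u=0$ shows that
\begin{equation}\label{eq:gain}
h\le j|\xi|^\alpha\quad\Longrightarrow\quad|u|^\alpha\le jL^\alpha|\xi|^\alpha\ \text{ for every minimizer }u\text{ in }\cM h .
\end{equation}

Write $\cL_0$ for the operator of the rule $\sigma\equiv\psi_0$. We apply it only to those $h\in\cH$ that are uniformly continuous on $\X\times\{|\xi|\le1\}$. For such $h$, Assumption~\ref{as:f} and \eqref{eq:gain} show that $\cM h$ is bounded and uniformly continuous in $(x,\xi,w)$ for $|\xi|\le1$, uniformly in $a$. Hence $\cL_0h$ is again of this kind. All integrals below are therefore finite sums or integrals of Borel functions.

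The finite-horizon costs $N_t^\sigma=\cL_\sigma^t0$ increase with $t$, and $N_1^\sigma=|\xi|^\alpha$. Define
\begin{equation}\label{eq:K}
K(\sigma)=\sup_{t\ge1,\ x\in\X,\ |\xi|=1}N_t^\sigma(x,\xi),\qquad
K_\delta=\sup_{\sigma:\X\times\A\to\cE_\delta}K(\sigma)\quad(\delta>0),\qquad K_0=K(\psi_0).
\end{equation}
These numbers lie in $[1,\infty]$. Their finiteness implies a contraction over finitely many steps.

\begin{lemma}\label{lem:decay}
Let $1\le K<c<\infty$. There is $T=T(K,c)\ge1$ such that, for every rule with $K(\sigma)\le K$, the functions $J_t=\cL_\sigma^t(c|\xi|^\alpha)$ satisfy
\[
J_t\le c^2|\xi|^\alpha\quad(t\ge0),\qquad J_T\le\tfrac12(c+K)|\xi|^\alpha .
\]
\end{lemma}

\begin{proof}
Write $N_t=N_t^\sigma$. For $b\ge1$ we have $\cM(bN_t)\le b\cM N_t$. Since $N_{t+1}\le K|\xi|^\alpha$,
\[
\cL_\sigma(bN_t)\le bN_{t+1}-(b-1)|\xi|^\alpha\le\bigl(1+(b-1)(1-1/K)\bigr)N_{t+1}.
\]
Starting from $J_0=cN_1$, induction gives $J_t\le\bigl(1+(c-1)(1-1/K)^t\bigr)K|\xi|^\alpha$. Both claims follow.
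\end{proof}

\section{Regularity at a Fixed Radius}

Our main result identifies the best constant in \eqref{eq:estimate}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:f}, for every $\delta>0$,
\[
C_\delta=K_\delta .
\]
In particular, $\delta$ is regularizing if and only if $K_\delta<\infty$. Moreover, if $K_\delta\le K<c<\infty$, there is $D_0$, depending only on $K,c,L,\omega,\alpha,\gamma$, such that
\begin{equation}\label{eq:upper}
[V_\delta^r]\le c\,[r]+\Bigl(c^3\Bigl(\frac{pL}\delta\Bigr)^\alpha+D_0\Bigr)\frac{\norm r}{1-\gamma}\qquad(r\in\cR).
\end{equation}
\end{theorem}

\begin{remark}
Apply the action-aware matching condition of \citet[Assumption~3]{wb} to point masses and differentiate. It then provides, for each $\xi$, a vector $u$ with $F\xi+Gu=0$ and $|u|\le L_P|\xi|$. Hence $K_\delta\le1+L_P^\alpha$, which for $\alpha=1$ is the coefficient in their Theorem~2. More generally, if $h\in\cH$ has bound $j$ and $\cL_\sigma h\le h$ for all $\cE_\delta$-valued rules, then $K_\delta\le j$ by monotonicity.
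\end{remark}

We prove \eqref{eq:upper} in Section~\ref{sec:suff} and the inequality $C_\delta\ge K_\delta$ in Section~\ref{sec:nec}.

\subsection{Sufficiency of Stabilizability}\label{sec:suff}

We first isolate a multi-step estimate, which will be used again for Theorem~\ref{thm:density}. Fix a rule with $K(\sigma)\le K<c$, and take $T$ and $J_t$ from Lemma~\ref{lem:decay}. Define
\[
M=c^2L^\alpha,\qquad\Theta=L(1+M^{1/\alpha}),\qquad e_0=0,\qquad e_{t+1}=\Theta^\alpha e_t+3,\qquad\eta=\frac{c-K}{2e_T}.
\]
Let $j$ be a common bound of $J_0,\dots,J_T$ that does not depend on $\sigma$. Choose $\eps_0\in(0,1]$ with $j(\Theta\,\omega(\Theta\eps_0))^\alpha\le\eta$. All these constants depend only on $K,c,L,\omega,\alpha,\gamma$.

Consider triples $(a,\psi,u)$ formed by an action, a law on $\W$ (finitely supported unless $\sigma\equiv\psi_0$), and a Borel map $u:\W\to\R^m$. Call such a triple \emph{$(t,x,\xi)$-efficient} if $|u|^\alpha\le M|\xi|^\alpha$ everywhere and
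\begin{equation}\label{eq:efficient}
|\xi|^\alpha+\int\bigl[|u(w)|^\alpha+\gamma J_t(f(x,a,w),F\xi+Gu(w))\bigr]\psi(dw)\le J_{t+1}(x,\xi)+\eta|\xi|^\alpha .
\end{equation}

\begin{lemma}\label{lem:prop}
Let $V:\X\to[0,H]$ be continuous, $0<\eps\le\eps_0$, $k\ge H(\Theta^T/\eps)^\alpha$, and $\tau\ge0$. Put
\[
s=\sup_{x,\xi}\bigl\{V(x+\xi)-V(x)-ck|\xi|^\alpha\bigr\}\in[0,H].
\]
Suppose that, for all $t<T$, $x\in\X$, and $0<|\xi|\le\eps$,
\begin{multline}\label{eq:onestep}
V(x+\xi)-V(x)\le\tau+(1+\eta)k|\xi|^\alpha\\
+\sup\int\Bigl[k|u(w)|^\alpha+\gamma V\bigl(f(x+\xi,a,w+u(w))\bigr)-\gamma V\bigl(f(x,a,w)\bigr)\Bigr]\psi(dw),
\end{multline}
where the supremum is over $(t,x,\xi)$-efficient triples. Then $s\le\gamma^Ts+T\tau$.
\end{lemma}

\begin{proof}
We show by induction on $t\le T$ that
\begin{equation}\label{eq:ind}
V(x+\xi)-V(x)\le k\bigl(J_t(x,\xi)+e_t\eta|\xi|^\alpha\bigr)+\gamma^ts+t\tau\qquad(|\xi|\le\eps\Theta^{-t}).
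\end{equation}
For $t=0$ this is the definition of $s$. Assume it for some $t<T$. Let $0<|\xi|\le\eps\Theta^{-t-1}$ and take an efficient triple. Write $z=f(x,a,w)$ and $z+\zeta=f(x+\xi,a,w+u(w))$. By \eqref{eq:taylor} and the choice of $\eps_0$,
\[
|\zeta|\le\Theta|\xi|,\qquad J_t(z,\zeta)\le J_t(z,F\xi+Gu(w))+\eta|\xi|^\alpha .
\]
The induction hypothesis therefore gives
\[
V(z+\zeta)-V(z)\le kJ_t(z,F\xi+Gu(w))+k(1+\Theta^\alpha e_t)\eta|\xi|^\alpha+\gamma^ts+t\tau .
\]
Inserting this into \eqref{eq:onestep} and using \eqref{eq:efficient} proves \eqref{eq:ind} for $t+1$.

At $t=T$ we have $J_T+e_T\eta|\xi|^\alpha\le c|\xi|^\alpha$. Thus $V(x+\xi)-V(x)-ck|\xi|^\alpha\le\gamma^Ts+T\tau$ for $|\xi|\le\eps\Theta^{-T}$. For larger $\xi$ the left-hand side is at most $H-cH\le0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $V=V_\delta^r$ and
\[
k=[r]+HM(p/\delta)^\alpha+H(\Theta^T/\eps_0)^\alpha .
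\]
Fix $\tau>0$. By Lemma~\ref{lem:ball}(ii), there is an $\cE_\delta$-valued rule $\sigma$ with $\int h_{x,a}\,d\sigma(x,a)\le I_\delta(h_{x,a})+\tau$ for all $(x,a)$. It satisfies $K(\sigma)\le K$.

Given $t,x,\xi,a$, let $u_a(w)$ be a minimizer in $\cM J_t(x,\xi,a,w)$ on the support of $\sigma(x,a)$, and let it be zero elsewhere. By \eqref{eq:gain} and Lemma~\ref{lem:decay}, the triple $(a,\sigma(x,a),u_a)$ is efficient. Lemma~\ref{lem:ball}(i) gives
\[
I_\delta(h_{x+\xi,a})-I_\delta(h_{x,a})\le\tau+HM(p/\delta)^\alpha|\xi|^\alpha+\int\bigl[h_{x+\xi,a}(w+u_a(w))-h_{x,a}(w)\bigr]\sigma(x,a)(dw).
\]
The reward contributes at most $[r](|\xi|^\alpha+|u_a(w)|^\alpha)$ to the integrand. Taking the supremum over $a$ yields \eqref{eq:onestep} with $\eps=\eps_0$. Hence $s\le\gamma^Ts+T\tau$. Neither $s$ nor $T$ depends on $\tau$, so $s=0$. This says that $[V]\le ck$, which is \eqref{eq:upper} with $D_0=c(\Theta^T/\eps_0)^\alpha$.
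\end{proof}

\subsection{Necessity of Stabilizability}\label{sec:nec}

We construct rewards of small supremum norm under which the adversary follows a given rule along a finite tree and is charged for every deviation from that tree. After rescaling, the Bellman equation near the tree dominates the linearized problem. The constants in this subsection are unrelated to those of Section~\ref{sec:suff}.

\begin{proof}[Proof that $C_\delta\ge K_\delta$]
Fix an $\cE_\delta$-valued rule $\sigma$, a horizon $T\ge1$, a state $x_0$, a unit vector $\xi_0$, and $\eta>0$. Write $N_t=N_t^\sigma$, and let $\Lambda(z,a)$ be the support of $\sigma(z,a)$. For $t<T$, set
\[
\Psi_t(z,\xi,a,w)=|\xi|^\alpha+\cM N_t(z,\xi,a,w).
\]
Let $j\ge1$ be a common bound of the functions $N_t$ and $\Psi_t$, $t<T$. Put $\Theta=L(1+j^{1/\alpha})$ and $b=j\Theta^{\alpha T}$. Then $0\le\Psi_t\le j|\xi|^\alpha\le b$ for $|\xi|\le\Theta^T$.

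\paragraph{The finite tree.}
By equicontinuity in $\xi$, each state $z$ has a finite set of actions $A(z)$ with
\begin{equation}\label{eq:actions}
\max_{a\in A(z)}\int\Psi_t(z,\xi,a,\cdot)\,d\sigma(z,a)\ge N_{t+1}(z,\xi)-\eta\qquad(t<T,\ |\xi|\le\Theta^T).
\end{equation}
Define $S_0=\{x_0\}$ and
\[
S_{i+1}=S_i\cup\{f(z,a,w):z\in S_i,\ a\in A(z),\ w\in\Lambda(z,a)\}.
\]
The sets $S=S_T$ and $A_*=\bigcup_{z\in S}A(z)$ are finite. For $(z,a)\in S\times A_*$, apply Lemma~\ref{lem:pin} to $\sigma(z,a)$ with the constants $b,\eta$. This gives $g_{z,a}$, $R_{z,a}$, and $\varrho_{z,a}$. Choose $R$ with $R\ge R_{z,a}$ and $R\ge b+\max|g_{z,a}|$ for all these pairs.

Next choose $T'\ge T$ with $\gamma^{T'}R/(1-\gamma)\le\eta$. Define $\bar S_i$ in the same way as $S_i$, with $A_*$ in place of $A(z)$, and let $\bar S=\bar S_{T'}$. This finite set contains $S$. For $z\in\bar S\setminus S$ and $a\in A_*$, put $g_{z,a}=0$.

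\paragraph{The reward.}
For $\eps>0$ and $a\in A_*$, define
\[
\rho_\eps(x,a,w)=\min\Bigl\{R,\ \min_{z\in\bar S,\ w'\in\Lambda(z,a)}\Bigl[\Bigl|\frac{x-z}\eps\Bigr|^\alpha+\Bigl|\frac{w-w'}\eps\Bigr|^\alpha+g_{z,a}(w')\Bigr]\Bigr\}.
\]
For $a\notin A_*$, put $\rho_\eps=-R/(1-\gamma)$. Let $v_\eps$ solve \eqref{eq:bellman} with the bounded reward $\rho_\eps$. Then $r_\eps=\eps^\alpha(\rho_\eps+R/(1-\gamma))$ belongs to $\cR$, and $V_\delta^{r_\eps}-\eps^\alpha v_\eps$ is constant. Hence
\begin{equation}\label{eq:scale}
[r_\eps]\le1,\qquad\norm{r_\eps}\le\frac{2R\eps^\alpha}{1-\gamma},\qquad[V_\delta^{r_\eps}]\ge v_\eps(x_0+\eps\xi_0)-v_\eps(x_0).
\end{equation}

\paragraph{Upper bound on the tree.}
Since $v_\eps\le R/(1-\gamma)$, an action outside $A_*$ contributes at most zero to the supremum in \eqref{eq:bellman}. Let $z\in\bar S_i$ with $i<T'$, and let $a\in A_*$. If the adversary uses $\sigma(z,a)$, the expected reward is at most $\int g_{z,a}\,d\sigma(z,a)=0$ and the next state lies in $\bar S_{i+1}$. Thus $\max_{\bar S_i}v_\eps^+\le\gamma\max_{\bar S_{i+1}}v_\eps^+$. By the choice of $T'$,
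\begin{equation}\label{eq:ontree}
v_\eps(x_0)\le\eta .
\end{equation}

\paragraph{A global lower bound.}
Let $\kappa=(2R)^{1/\alpha}$, and note that $\kappa\ge\Theta^T$. A term of the inner minimum in $\rho_\eps$ is less than $R$ only if $|x-z|<\kappa\eps$ and $|w-w'|<\kappa\eps$. Take $\eps$ so small that $\kappa\eps$ is less than every $\varrho_{z,a}$ and less than half of every distance between distinct points of $\bar S$. Then, for $(z,a)\in S\times A_*$ and $|\xi|\le\kappa$,
\begin{equation}\label{eq:local}
\rho_\eps(z+\eps\xi,a,w)=
\begin{cases}
\min\{R,\ |\xi|^\alpha+|u|^\alpha+g_{z,a}(w')\},&w=w'+\eps u\in B(w',\varrho_{z,a}),\ w'\in\Lambda(z,a),\\
R,&w\text{ in none of these balls}.
\end{cases}
\end{equation}
Fix $a\in A_*$. If $x$ is within $\kappa\eps$ of $S$, Lemma~\ref{lem:pin} with $\Psi=0$ gives $I_\delta(\rho_\eps(x,a,\cdot))\ge-\eta$. For every other $x$ we have $\rho_\eps(x,a,\cdot)\ge0$. Hence $\inf v_\eps\ge-\eta+\gamma\inf v_\eps$, that is,
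\[
v_\eps\ge-\beta_0,\qquad\text{where }\beta_t:=\frac\eta{1-\gamma}+3t\eta .
\]

\paragraph{Lower bound near the tree.}
Decrease $\eps$ so that also $j(\Theta^T\omega(\eps\Theta^T))^\alpha\le\eta$. We claim that, for $0\le t\le T$,
\begin{equation}\label{eq:offtree}
v_\eps(z+\eps\xi)\ge N_t(z,\xi)-\beta_t\qquad(z\in S_{T-t},\ |\xi|\le\Theta^{T-t}).
\end{equation}
The case $t=0$ was just proved. Assume the claim for some $t<T$. Let $z\in S_{T-t-1}$, $|\xi|\le\Theta^{T-t-1}$, $x=z+\eps\xi$, and $a\in A(z)$. Consider
\[
h(w)=\rho_\eps(x,a,w)+\gamma v_\eps(f(x,a,w))+\beta_t+\eta .
\]
The global lower bound gives $h\ge\rho_\eps(x,a,\cdot)$, so $h\ge R$ outside the balls in \eqref{eq:local}. For $w=w'+\eps u$ in one of the balls, we show that
\begin{equation}\label{eq:inball}
h(w)\ge g_{z,a}(w')+\Psi_t(z,\xi,a,w').
\end{equation}
If the minimum in \eqref{eq:local} equals $R$, this follows from $R\ge g_{z,a}+b$. If $|u|^\alpha\ge j|\xi|^\alpha$, it follows from that inequality and $\Psi_t\le j|\xi|^\alpha$. In the remaining case, write $f(x,a,w)=z'+\eps\zeta$ with $z'=f(z,a,w')\in S_{T-t}$. By \eqref{eq:taylor} at the base point $(z,a,w')$,
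\[
|\zeta|\le\Theta|\xi|\le\Theta^{T-t},\qquad N_t(z',\zeta)\ge N_t(z',F\xi+Gu)-\eta .
\]
The induction hypothesis now gives $h(w)\ge g_{z,a}(w')+|\xi|^\alpha+|u|^\alpha+\gamma N_t(z',F\xi+Gu)$, which implies \eqref{eq:inball}.

Lemma~\ref{lem:pin} therefore applies to $h$, and
\[
v_\eps(x)\ge I_\delta(h)-\beta_t-\eta\ge\int\Psi_t(z,\xi,a,\cdot)\,d\sigma(z,a)-\beta_t-2\eta .
\]
Maximizing over $a\in A(z)$ and using \eqref{eq:actions} proves \eqref{eq:offtree} for $t+1$.

\paragraph{Passage to the limit.}
Suppose that \eqref{eq:estimate} holds with constants $C,C'$. Then \eqref{eq:scale}, \eqref{eq:ontree}, and \eqref{eq:offtree} at $t=T$ give
\[
N_T(x_0,\xi_0)-\beta_T-\eta\le C+\frac{2C'R\eps^\alpha}{1-\gamma}.
\]
Let $\eps\downarrow0$ and then $\eta\downarrow0$. As $\sigma,T,x_0,\xi_0$ were arbitrary, $K_\delta\le C$.
\end{proof}

\subsection{Stability under Errors in the Dynamics}

The same criterion decides whether errors in $f$ propagate at the expected order. These include errors in directions that the noise does not reach, such as rounding the next state to a grid.

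\begin{proposition}\label{prop:error}
Let $\delta>0$. Then $K_\delta<\infty$ if and only if there is a constant $D$ with the following property. For every $r\in\cR$, every $\tilde f$ that is Borel in $w$, and every bounded Borel solution $\tilde V$ of \eqref{eq:bellman} with $\tilde f$ in place of $f$,
\[
\norm{\tilde V-V_\delta^r}\le D\,([r]+\norm r)\,\norm{\tilde f-f}^\alpha .
\]
\end{proposition}

\begin{proof}
Write $V=V_\delta^r$. Subtracting the two equations gives $(1-\gamma)\norm{\tilde V-V}\le\gamma[V]\norm{\tilde f-f}^\alpha$. By Theorem~\ref{thm:main}, $K_\delta<\infty$ implies the property.

Conversely, take $\tilde f(x,a,w)=f(x+\xi,a,w)-\xi$, so that $\norm{\tilde f-f}\le(L+1)|\xi|$. The function $V(\cdot+\xi)$ solves \eqref{eq:bellman} with dynamics $\tilde f$ and reward $r(\cdot+\xi,\cdot,\cdot)$. It is therefore within $[r]|\xi|^\alpha/(1-\gamma)$ of $\tilde V$. The property now implies \eqref{eq:estimate}, and Theorem~\ref{thm:main} gives $K_\delta<\infty$.
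\end{proof}

\section{The Role of the Nominal Law}

The definition of $K_\delta$ involves all extreme rules. Whether regularization is possible at all can be decided from the nominal law alone.

\begin{theorem}\label{thm:nominal}
Under Assumption~\ref{as:f}, $K_0\le K_\delta$ for every $\delta>0$, and $K_\delta\to K_0$ as $\delta\downarrow0$. Consequently, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Some positive radius is regularizing.
\item All sufficiently small positive radii are regularizing, with $C$ bounded and $C'=O(\delta^{-\alpha})$.
\item $K_0<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathsf d(\psi,\psi')$ be the infimum of $\E\min\{1,|W-W'|\}$ over couplings of $\psi$ and $\psi'$. Then $\mathsf d\le\Wass_p$.

\paragraph{Continuity in the rule.}
For fixed $c\ge0$ and $T\ge1$, we claim that
\begin{equation}\label{eq:cont}
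\sup_{x,\ |\xi|=1}\bigl|\cL_\sigma^T(c|\xi|^\alpha)-\cL_0^T(c|\xi|^\alpha)\bigr|\to0\qquad\text{as}\quad\sup_{x,a}\mathsf d(\sigma(x,a),\psi_0)\to0 .
\end{equation}
Let $h=\cL_0^t(c|\xi|^\alpha)$. By Section~\ref{sec:linearized}, the functions $\cM h(x,\xi,a,\cdot)$ with $|\xi|=1$ are uniformly bounded and uniformly equicontinuous. Hence $\cL_\sigma h-\cL_0h\to0$ uniformly on $|\xi|=1$. Next, suppose that $h,h'\in\cH$ have bound $j$ and $|h-h'|\le\theta|\xi|^\alpha$. Then \eqref{eq:gain} gives
\[
|\cL_\sigma h-\cL_\sigma h'|\le\theta L^\alpha(1+Lj^{1/\alpha})^\alpha|\xi|^\alpha .
\]
These two facts prove \eqref{eq:cont} by induction.

\paragraph{Small radii.}
Suppose that $K_0<c<\infty$. Lemma~\ref{lem:decay} and \eqref{eq:cont} give $T$ and $\delta_0>0$ such that $\cL_\sigma^T(c|\xi|^\alpha)\le c|\xi|^\alpha$ for every rule with values in $\cU_{\delta_0}$. By monotonicity, $N_{nT}^\sigma\le c|\xi|^\alpha$ for all $n$, so $K(\sigma)\le c$. Thus $\limsup_{\delta\downarrow0}K_\delta\le K_0$.

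\paragraph{Extreme points near the nominal law.}
Fix $\delta>0$. By \eqref{eq:cont} with $c=0$, the inequality $K_0\le K_\delta$ follows once we find laws in $\cE_\delta$ arbitrarily $\mathsf d$-close to $\psi_0$. We obtain them by spending most of the transport budget on a remote point.

Let $0<\tau<\min\{1,\delta\}$ and $Z\sim\psi_0$. Choose a Borel map $\pi:\W\to\W$ with finite range $\Lambda$ and $\E|\pi(Z)-Z|^p<\tau^p$. The $p$-th moments are bounded on $\cU_\delta$. Hence there is $w_\infty\notin\Lambda$ to which every law in $\cU_\delta$ gives mass less than $\tau$. The set $\cU_\delta(\Lambda\cup\{w_\infty\})$ contains the law of $\pi(Z)$. Let $\psi$ be an extreme point of this set that maximizes the mass at $w_\infty$. Then $\psi\in\cE_\delta$.

Let $(Z,Y)$ be a $\Wass_p$-optimal coupling of $\psi_0$ and $\psi$. We claim that $\E[|Y-Z|^p;Y\ne w_\infty]\le\tau^p$. If not, replace $Y$ by $\pi(Z)$ on $\{Y\ne w_\infty\}$. The new law has the same mass at $w_\infty$, and its distance to $\psi_0$ is less than $\delta$. Mixing it with a little of $\dirac{w_\infty}$ stays in $\cU_\delta$ and increases that mass, a contradiction. It follows that $\mathsf d(\psi,\psi_0)\le2\tau$.

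The equivalences now follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The small-radius argument bounds $K(\sigma)$ for every rule with values in $\cU_{\delta_0}$. Thus, when $K_0<\infty$, the estimate \eqref{eq:upper} holds with common $c$ and $D_0$ for all radii $0<\delta\le\delta_0/2$ and all centers within $\Wass_p$-distance $\delta_0/2$ of $\psi_0$. This covers balls around sufficiently accurate empirical laws.
\end{remark}

\subsection{Nominal Laws with a Density}

When $\psi_0$ has a density, a noise correction can be paid for by a change of variables instead of a change of radius. The factor $\delta^{-\alpha}$ then disappears.

\begin{theorem}\label{thm:density}
Suppose that Assumption~\ref{as:f} holds and that $\psi_0$ is absolutely continuous. If $K_0<c<\infty$, there are $\delta_0>0$ and $C'<\infty$ such that
\[
[V_\delta^r]\le c\,[r]+C'\norm r\qquad(r\in\cR,\ 0\le\delta\le\delta_0).
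\]
Consequently, $C_0\le K_0\le C_\delta$ for every $\delta>0$, whether or not $K_0$ is finite.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{sec:suff} with $\sigma\equiv\psi_0$ and $K=K_0$.

\paragraph{Smooth corrections.}
We find $D\ge1$ and $\delta_0>0$ with the following property. For all $t<T$, $x$, $a$, and unit vectors $e$, there is a smooth $\bar u:\W\to\R^m$ with $|\nabla\bar u|\le D$ such that $(a,\psi,\bar u)$ is $(t,x,e)$-efficient for every $\psi\in\cU_{\delta_0}$.

The functions $\Gamma(w,u)=|u|^\alpha+\gamma J_t(f(x,a,w),Fe+Gu)$ on $\W\times\{|u|^\alpha\le M\}$ are uniformly bounded and uniformly equicontinuous. By \eqref{eq:gain}, $\min_u\Gamma=\cM J_t$. Tile $\W$ by congruent cubes on which every $\Gamma(\cdot,u)$ oscillates by at most $\eta/8$. Let $\chi:\W\to[0,1]$ be a smooth function that is periodic with respect to the tiling and vanishes near the faces. On each cube, let $\bar u$ be $\chi$ times a minimizer of $\Gamma$ at the center of the cube. Then $\Gamma(w,\bar u(w))\le\cM J_t+\eta/4$ wherever $\chi(w)=1$. The faces are $\psi_0$-null, so a single $\chi$ can be chosen such that, for all $t,x,a,e$,
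\[
\int\Gamma(w,\bar u(w))\,\psi_0(dw)\le\int\cM J_t\,d\psi_0+\eta/2 .
\]
This choice fixes $D$. The integrands on the left are uniformly bounded and uniformly equicontinuous. For small $\delta_0$, replacing $\psi_0$ by $\psi\in\cU_{\delta_0}$ therefore changes their integrals by at most $\eta/2$. This gives \eqref{eq:efficient}.

\paragraph{A change of variables.}
Choose $\beta>0$ with $2cL^\alpha M\beta\le\eta$ and $T\beta<1-\gamma^T$. Let $\eps=\min\{\eps_0,1/(2D)\}$. For $0<z\le\eps$, the map $\Phi(w)=w+z\bar u(w)$ is a diffeomorphism of $\W$. Suppose that $h:\W\to[0,H]$ is continuous and that $|h(w+u)-h(w)|\le\mu$ whenever $|u|\le zM^{1/\alpha}$. We claim that
\begin{equation}\label{eq:shift}
I_\delta(h)\le I_\delta(h\circ\Phi)+\beta\mu+D'Hz\qquad(\delta\ge0),
\end{equation}
where $D'$ does not depend on $h,z,\bar u,\delta$.

Take a smooth compactly supported $\phi$ within $L^1$-distance $\beta$ of the density of $\psi_0$. Then
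\begin{equation}\label{eq:cov}
\int(h-h\circ\Phi)\,d\psi_0\le\beta\mu+\int h(\Phi(w))\bigl[\phi(\Phi(w))\det\nabla\Phi(w)-\phi(w)\bigr]dw\le\beta\mu+D''Hz,
\end{equation}
where $D''$ depends only on $\phi,D,M,\alpha$. This proves \eqref{eq:shift} for $\delta=0$.

For $\delta>0$ we use the duality of \citet{bm}. With $h^\lambda(w)=\inf_y\{h(w+y)+\lambda|y|^p\}$, it states that
\[
I_\delta(h)=\sup_{\lambda\ge0}\Bigl\{\int h^\lambda\,d\psi_0-\lambda\delta^p\Bigr\}.
\]
Only $\lambda\le H/\delta^p$ matters, since $0\le h^\lambda\le H$. The function $h^\lambda$ inherits the increment bound $\mu$, so \eqref{eq:cov} applies to it. As $\Phi$ is $(1+zD)$-Lipschitz, $(h\circ\Phi)^{\lambda'}\ge h^\lambda\circ\Phi$ for $\lambda'=(1+zD)^p\lambda$. Therefore
\[
I_\delta(h\circ\Phi)\ge\int h^\lambda\circ\Phi\,d\psi_0-\lambda'\delta^p\ge\int h^\lambda\,d\psi_0-\lambda\delta^p-\beta\mu-D''Hz-\bigl((1+zD)^p-1\bigr)H .
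\]
Taking the supremum over $\lambda\le H/\delta^p$ proves \eqref{eq:shift}.

\paragraph{The fixed point.}
Let $0\le\delta\le\delta_0$, $V=V_\delta^r$, and $k=[r]+D'H+H(\Theta^T/\eps)^\alpha$. Define $s$ as in Lemma~\ref{lem:prop}. Fix $t<T$, $x$, $a$, and $\xi=ze$ with $0<z\le\eps$ and $|e|=1$. By homogeneity, $(a,\psi,z\bar u)$ is $(t,x,\xi)$-efficient for every $\psi\in\cU_\delta$. By the definition of $s$, the function $h_{x+\xi,a}$ has the increment bound $\mu=2ckL^\alpha Mz^\alpha+s$. Hence \eqref{eq:shift} gives
\[
I_\delta(h_{x+\xi,a})-I_\delta(h_{x,a})\le\beta s+\eta kz^\alpha+D'Hz+\sup_{\psi\in\cU_\delta}\int\bigl(h_{x+\xi,a}\circ\Phi-h_{x,a}\bigr)d\psi .
\]
Since $z\le z^\alpha$, this implies \eqref{eq:onestep} with $\tau=\beta s$. Lemma~\ref{lem:prop} yields $s\le(\gamma^T+T\beta)s$. Thus $s=0$ and $[V]\le ck$.

Letting $c\downarrow K_0$ gives $C_0\le K_0$. Theorems~\ref{thm:main} and~\ref{thm:nominal} give $K_0\le C_\delta$.
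\end{proof}

\subsection{Conditions on the Transition Dynamics}\label{sec:dynamics}

We now evaluate the criterion in three settings. For linear systems it depends on neither the radius nor the nominal law.

\begin{proposition}
Let $f(x,a,w)=Fx+b(a)+Gw$ with constant matrices $F,G$, and let $\delta>0$. Then $\delta$ is regularizing if and only if $\gamma|\mu|^\alpha<1$ for every $\mu\in\mathbb C$ that admits a vector $v\ne0$ with $v^*F=\mu v^*$ and $v^*G=0$.
\end{proposition}

\begin{proof}
Here $N_t^\sigma$ is the minimal cost of the deterministic system $\xi_{i+1}=F\xi_i+Gu_i$, for every rule. For $v$ as in the statement, $v^*\xi_i=\mu^iv^*\xi_0$ whatever the control. If $\gamma|\mu|^\alpha\ge1$, it follows that $K_\delta=\infty$. If there is no such $\mu$, the test of \citet{hautus} shows that the pair $(\gamma^{1/\alpha}F,G)$ is stabilizable. There is then a matrix $P$ such that $F+GP$ has spectral radius less than $\gamma^{-1/\alpha}$, and the feedback $u=P\xi$ has finite cost. Theorem~\ref{thm:main} gives the conclusion.
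\end{proof}

The next result shows how far the criterion is from requiring $m\ge d$. Its hypotheses on periodic points are those familiar from the embedding theorem of \citet{takens}. Let $\cB$ be the finite-dimensional space of $\R^d$-valued $1$-periodic trigonometric polynomials of degree less than $2d$ in each variable.

\begin{proposition}\label{prop:scalar}
Let $g:\R^d\to\R^d$ be a lift of a $C^2$ diffeomorphism of the torus $\mathbb T^d$. Assume that this diffeomorphism has finitely many points of period less than $2d$, and that at each of them the derivative of the first-return map has $d$ distinct eigenvalues. Take a single action, $m=1$, $\psi_0=\dirac0$, and
\[
f(x,w)=g(x)+b(g(x))\sin w,\qquad b\in\cB .
\]
For Lebesgue-almost every $b$, we have $K_0<\infty$ for all $\gamma\in(0,1)$ and $\alpha\in(0,1]$. For such $b$ and each choice of $\gamma,\alpha,p$, all sufficiently small positive radii are regularizing.
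\end{proposition}

\begin{proof}
Assumption~\ref{as:f} holds by periodicity. Put $y_i(x)=(\nabla g^i(x))^{-1}b(g^i(x))$, where $g^i$ is the $i$-th iterate. Under the nominal law,
\[
\xi_t=\nabla g^t(x)\Bigl(\xi_0+\sum_{i=1}^tu_{i-1}y_i(x)\Bigr).
\]
Suppose that $y_1(x),\dots,y_{2d^2}(x)$ span $\R^d$ for every $x\in\mathbb T^d$. By compactness, $\xi_0$ can then be steered to zero in $2d^2$ steps with controls of size $O(|\xi_0|)$, uniformly in $x$. Hence $K_0<\infty$. It remains to prove the spanning property for almost every $b$.

Let $O\subset\mathbb T^d$ be the open set of points that do not have period less than $2d$. For $x\in O$, the points $g(x),\dots,g^{2d}(x)$ are distinct on the torus. Elements of $\cB$ take arbitrary values at them, as one sees from products of $2d-1$ factors $z\mapsto\sum_l\sin^2(\pi(z_l-z_l'))$. Thus the $C^1$ map
\[
O\times S^{d-1}\times\cB\ni(x,v,b)\mapsto(v\cdot y_i(x))_{i=1}^{2d}\in\R^{2d}
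\]
is a submersion. Its zero set is a $C^1$ manifold of dimension $\dim\cB-1$, so the projection of this set to $\cB$ is null. For $b$ outside the projection, the vectors span at every $x\in O$.

If $x$ has minimal period $n<2d$ and $P=\nabla g^n(x)$, then $y_{ni}(x)=P^{-i}b(x)$ for $1\le i\le d$. Since $P$ has distinct eigenvalues, these vectors span whenever $b(x)$ has a nonzero component along every eigenvector. This excludes one more null set for each of the finitely many such points. The last assertion follows from Theorem~\ref{thm:nominal}.
\end{proof}

Finally, the restriction to small radii in Theorem~\ref{thm:nominal} cannot be removed, and Theorem~\ref{thm:main} locates the radius at which regularization stops.

\begin{example}\label{ex:window}
Take a single action, $d=m=1$, $\psi_0=\dirac0$, and $f(x,w)=Lx+\sin w$ with $\gamma L^\alpha\ge1$. The regularizing radii are exactly
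\[
0<\delta<\frac\pi2\,(\gamma L^\alpha)^{-1/p}.
\]
Radius zero fails because $r(x)=\min\{1,|x|^\alpha\}$ gives $V_0^r(x)/|x|^\alpha\to\infty$ as $x\to0$.

For $\delta>0$, put $q=\min\{1,(2\delta/\pi)^p\}$. The law $(1-q)\dirac0+q\dirac{\pi/2}$ is an endpoint of the segment $\cU_\delta(\{0,\pi/2\})$, so it lies in $\cE_\delta$. At $w=\pi/2$ we have $G=0$. For the corresponding constant rule, $n_t=N_t^\sigma(x,1)$ therefore satisfies $n_{t+1}\ge1+q\gamma L^\alpha n_t$. Thus $K_\delta=\infty$ if $q\gamma L^\alpha\ge1$.

If $q\gamma L^\alpha<1$, Markov's inequality gives $\theta>0$ and $q'<1/(\gamma L^\alpha)$ such that every law in $\cU_\delta$ assigns mass at most $q'$ to $\{|\cos w|<\theta\}$. Use $u=0$ on this set and $u=-L\xi/\cos w$ elsewhere. For any $\cE_\delta$-valued rule, $n_t=\sup_{x,|\xi|=1}N_t^\sigma$ then satisfies $n_{t+1}\le1+(L/\theta)^\alpha+q'\gamma L^\alpha n_t$. Hence $K_\delta<\infty$.
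\end{example}

\section{Conclusion}

For smooth dynamics and an action-aware adversary, Wasserstein ambiguity yields a reward-uniform regularity estimate exactly when the noise can stabilize the linearized system without anticipating the future. The best constant is the cost of doing so. Robustness thus replaces smoothing by averaging with smoothing by feedback. This helps when the nominal noise is singular, as in Example~\ref{ex:window}, and it can hurt when the nominal noise has a density, as in Example~\ref{ex:destroy}.

The characterization concerns estimates that hold over all of $\cR$; a particular reward may have a Lipschitz value even when $K_\delta=\infty$. The necessity proof uses rewards that depend on the noise and, for infinite action spaces, need not be continuous in the action. Exact criteria for nonsmooth dynamics and for action-unaware adversaries are not obtained here.

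\begin{thebibliography}{99}

\bibitem[Athans et~al.(1977)]{athans}
M.~Athans, R.~Ku, and S.~B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Trans. Automat. Control} 22, 1977.

\bibitem[Blanchet and Murthy(2019)]{bm}
J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.

\bibitem[Datko(1972)]{datko}
R.~Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.} 3, 1972.

\bibitem[Gao and Kleywegt(2023)]{gk}
R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.} 48, 2023.

\bibitem[Gim et~al.(2026)]{gim}
M.~Gim, H.~J. Yang, and Y.~Kim. Continuous-time Wasserstein distributionally robust control: limits, duality, and stability. arXiv:2610.32080, 2026.

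\bibitem[Hairer and Mattingly(2006)]{hm}
M.~Hairer and J.~C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.

\bibitem[Harder and Peitz(2024)]{harder}
H.~Harder and S.~Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

\bibitem[Hautus(1970)]{hautus}
M.~L.~J. Hautus. Stabilization, controllability and observability of linear autonomous systems. \emph{Indag. Math.} 32, 1970.

\bibitem[Hinderer(2005)]{hinderer}
K.~Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Math. Methods Oper. Res.} 62, 2005.

\bibitem[Iyengar(2005)]{iyengar}
G.~N. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.} 30, 2005.

\bibitem[Kuksin et~al.(2020)]{kns}
S.~Kuksin, V.~Nersesyan, and A.~Shirikyan. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. \emph{Geom. Funct. Anal.} 30, 2020.

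\bibitem[Liu and Xiang(2026)]{liu}
Z.~Liu and S.~Xiang. Asymptotic strong Feller and weak observability inequality. arXiv:2607.17177, 2026.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53, 2005.

\bibitem[Owhadi and Scovel(2017)]{owhadi}
H.~Owhadi and C.~Scovel. Extreme points of a ball about a measure with finite support. \emph{Commun. Math. Sci.} 15, 2017.

\bibitem[Pilyugin and Tikhomirov(2010)]{pilyugin}
S.~Yu. Pilyugin and S.~Tikhomirov. Lipschitz shadowing implies structural stability. \emph{Nonlinearity} 23, 2010.

\bibitem[Sauer et~al.(1991)]{sauer}
T.~Sauer, J.~A. Yorke, and M.~Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.

\bibitem[Takens(1981)]{takens}
F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math. 898. Springer, 1981.

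\bibitem[Wang and Blanchet(2026)]{wb}
S.~Wang and J.~Blanchet. Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633, 2026.

\bibitem[Wang et~al.(2025)]{wang2025}
S.~Wang, J.~Meng, N.~Si, J.~Blanchet, and Z.~Zhou. Learning optimal distributionally robust stochastic control in continuous state spaces. arXiv:2406.11281, 2025.

\bibitem[Wiesemann et~al.(2013)]{wiesemann}
W.~Wiesemann, D.~Kuhn, and B.~Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.} 38, 2013.

\bibitem[Yang(2021)]{yang}
I.~Yang. Wasserstein distributionally robust stochastic control: a data-driven approach. \emph{IEEE Trans. Automat. Control} 66, 2021.

\end{thebibliography}

\end{document}
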